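# Data-Driven Frequency-Selective Output Regulation under a Contraction Certificate: Solvability and Near-Minimal Residual Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers frequency-selective output regulation of unknown nonlinear systems under almost periodic exosignals with finitely many known frequencies. The state and the error are measured, and the plant is linear in a known dictionary with globally bounded Jacobian. Li, Liu, Wang and Xie showed that prescribed Fourier–Bohr coefficients of the steady-state error vanish if a data-based semidefinite program (SDP) makes the plant and an internal model jointly contractive. Their estimate of the remaining energy needs a spectral gap at zero, which we show can be absent. We require the SDP to be feasible only for the plant without internal model, and obtain a necessary and sufficient condition. On a class of data-consistent models that is open with respect to the output disturbance, regulation is achievable on every compact subclass if and only if each model has one bounded trajectory that cancels the prescribed coefficients. The regulator is finite-dimensional and periodically switched. It produces a unique, exponentially attracting almost periodic steady state with exact cancellation. For any $R,\varepsilon>0$, it can be tuned so that its residual energy exceeds by at most $\varepsilon$ that of every cancelling trajectory of amplitude at most $R$. The tuning thresholds are not explicit. The solvability condition holds automatically when the SDP of Li et al. is feasible, and the regulator equations need not be solvable.

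## I. Introduction

Output regulation asks for a feedback that removes the effect of an exosystem from an error signal. A nonlinear plant mixes the exosystem frequencies and can generate infinitely many new ones. Exact regulation then depends on the nonlinear regulator equations, and in general no smooth finite-dimensional regulator achieves it robustly under unstructured perturbations [7]. Harmonic, or frequency-selective, regulation asks only that finitely many spectral components of the error vanish. Two questions follow: when is this possible, and how small can the rest of the error be made?

Model-based work gives sufficient conditions. Astolfi, Praly and Marconi make the error small in $L^2$ by adding oscillators, for small periodic disturbances [4] and for periodic minimum-phase systems [5]. Giaccagli et al. [6] obtain global harmonic regulation by incremental forwarding. For constant signals, Simpson-Porco [9] derives low-gain integral controllers from conditions on the equilibrium input-to-error map.

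In the data-driven setting, Hu et al. [2] use the contraction design of [3] to cancel harmonics of a periodic error. They point out that their energy estimate does not show that the error can be made small. Liu and Guo [8] achieve exact regulation from noise-free data when the nonlinearity can be cancelled and the regulator equations have a linear state solution. The closest work is that of Li, Liu, Wang and Xie [1], who extend [2] to noisy data and almost periodic exosignals. Their Theorem 1 assumes that an SDP is feasible for the plant augmented with an internal model. It bounds the mean square of the $j$th error component by $\bar e_j^2/\underline\lambda^2$. Here $\bar e_j$ bounds the derivative of that component, and $\underline\lambda$ is the smallest magnitude of an uncancelled frequency. With incommensurate frequencies, the error spectrum can accumulate at zero for every admissible gain, and then no such $\underline\lambda>0$ exists (Section IV-A).

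This paper answers both questions for the plants of [1], assuming a global Jacobian bound on the dictionary and a data-based contraction certificate for the plant alone. If a class of models is open with respect to the output disturbance, feedback regulation on its compact subsets is possible exactly when open-loop cancellation is possible for each model. The residual energy can then be brought within any tolerance of the least energy of a cancelling trajectory with a given amplitude bound.

The regulator adds an outer loop to the feedback of [1]. In each cycle, this loop measures the response to finitely many test inputs and then shares time among them. Time sharing makes the Fourier–Bohr coefficients nearly linear in the time fractions, whatever the nonlinearity of the plant. We show that this approximation also holds for first derivatives. The cycle map is therefore a contraction, which gives both a unique steady state and exact cancellation.

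Under the assumptions above, the paper makes the following contributions.

- The sufficient condition of [1] is replaced by a strictly weaker condition that is also necessary. For bounded dictionaries and arbitrary exosignals, it reduces to the classical rank condition on the linear part.
- The energy estimate of [1] is replaced by $J_R^*+\varepsilon$, where $J_R^*$ is the least energy of a cancelling trajectory of amplitude at most $R$. For each model, this identifies the infimum of the residual energy over all regulators.
- Examples show that both improvements are strict, that $\varepsilon$ cannot be set to zero, and that the regulator cannot in general be time-invariant.

Section II collects preliminaries and states the problem. Section III constructs and analyzes the regulator. Section IV gives the examples, and Section V concludes.

*Notation.* The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\xi\|_P^2=\xi^\top P^{-1}\xi$ for $P\succ0$. We write $\mathbb T^s=(\mathbb R/2\pi\mathbb Z)^s$, which is a point if $s=0$. The probability simplex in $\mathbb R^\ell$ is $\Delta_\ell$, and $\mathrm{sat}_\delta$ is the projection onto the closed ball of radius $\delta$ about the origin. Symmetric blocks are denoted by $\star$, and $0\log0=0$.

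## II. Preliminaries and Problem Formulation

We first recall the averaging facts used below and then state the regulation problem.

### A. Almost Periodic Functions

A function on $\mathbb R$ is *almost periodic* if it is a uniform limit of trigonometric polynomials. It then has a mean and Fourier–Bohr coefficients
$$\mathcal M\{f\}=\lim_{T\to\infty}\frac1T\int_0^Tf\,dt,\qquad \hat f(\omega)=\mathcal M\{f\,\mathrm e^{-\mathrm i\omega t}\}.$$
Parseval's identity reads $\mathcal M\{\|f\|^2\}=\sum_\omega\|\hat f(\omega)\|^2$, and this number vanishes only if $f\equiv0$ [16].

A function $G(\nu t)$ with $G$ continuous on $\mathbb T^s$ is *quasi-periodic*. It is a uniform limit of trigonometric polynomials whose frequencies are integer combinations of the entries of $\nu$. Finitely many trigonometric polynomials can always be written as trigonometric polynomials of one phase $\nu t$, with $\nu$ rationally independent. It suffices to take a basis of the additive group generated by their frequencies.

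We also use the following construction. Let $G$ be continuous on $\mathbb T^s\times[0,\tau]$, with $G(\varphi,\tau)=G(\varphi+\nu\tau,0)$. Then
$$f(k\tau+t)=G(k\nu\tau,t),\qquad k\in\mathbb Z,\quad 0\le t\le\tau, \tag{1}$$
is quasi-periodic with frequency vector $(\nu,2\pi/\tau)$, because $G(\varphi-\nu t,t)$ takes equal values at $t=0$ and $t=\tau$.

**Lemma 1 (Kronecker–Weyl; see [17]).** *Let $\nu\in\mathbb R^s$ be rationally independent. Then every half-orbit $\{\varphi+\nu t:t\ge0\}$ is dense in $\mathbb T^s$. For continuous $g$, the averages $\frac1T\int_0^Tg(\varphi+\nu t)\,dt$ converge to the average of $g$ over $\mathbb T^s$. If $(\nu,2\pi/\tau)$ is rationally independent, the averages $\frac1N\sum_{i=0}^{N-1}g(\varphi+i\nu\tau)$ have the same limit. Both limits are uniform in $\varphi$ and over compact families of functions $g$.*

### B. Problem Formulation

Following [1], consider
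$$\dot x=AF(x)+Bu+Ev,\qquad e=CF(x)+Hv,\qquad \dot v=Sv, \tag{2}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $e\in\mathbb R^p$ and a known dictionary $F(x)=\mathrm{col}(x,Q(x))$. Partition $A=[\bar A\ \ \hat A]$ and $C=[\bar C\ \ \hat C]$ accordingly. The signals $x$ and $e$ are measured. The signal $v$ and the matrices $A,B,C,E,H$ are unknown.

**Assumption 1.** The spectrum of $S$ is known, lies on the imaginary axis, and is semisimple.

**Assumption 2.** The map $Q$ is $C^1$, and $\frac{\partial Q}{\partial x}^{\!\top}\frac{\partial Q}{\partial x}\preceq R_QR_Q^\top$ on $\mathbb R^n$ for a known matrix $R_Q$.

Let $\Omega\subset[0,\infty)$ be the finite set of frequencies to be cancelled. In [1] it consists of $0$ and the frequencies of $S$; here it is arbitrary. Let $\Sigma$ be the union of $\Omega$ and the frequencies of $S$.

A *model* is a tuple $\vartheta=(A,B,C,v_x,v_e)$. The trigonometric polynomials $v_x$ and $v_e$ have frequencies in $\Sigma$ and take the place of $Ev$ and $Hv$ in (2). Models form a finite-dimensional normed space, and each includes the unknown amplitudes and phases.

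For a finite set $\Lambda\subset[0,\infty)$, let the column $M_\Lambda(t)$ list $\cos\omega t$ and $\sin\omega t$ for $\omega\in\Lambda\setminus\{0\}$, together with $1$ if $0\in\Lambda$. Put $W_\Lambda=M_\Lambda\otimes I_p$.

**Definition 1.** A *trajectory* of $\vartheta$ is a solution $(x,u)$ on $[0,\infty)$, with measurable input and arbitrary initial state. It is *$R$-bounded* if $\|x(t)\|\le R$ and $\|u(t)\|\le R$ for all $t$. It is *selective* if $\frac1T\int_0^TW_\Omega e\,dt\to0$. Its *energy* is $\liminf_{T\to\infty}\frac1T\int_0^T\|e\|^2dt$.

Let $J_R^*(\vartheta)$ be the infimum of the energies of all $R$-bounded selective trajectories, with $\inf\emptyset=\infty$. Let $J^*(\vartheta)=\inf_RJ_R^*(\vartheta)$. The trajectories in these infima need not be almost periodic, and they may be chosen with full knowledge of $\vartheta$.

**Problem 1.** Given a compact set $\mathcal P$ of models and $R,\varepsilon>0$, find one regulator such that, for every $\vartheta\in\mathcal P$:

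i) from every initial state, all closed-loop signals are bounded and $(x,e)$ converges exponentially to an almost periodic $(x^*,e^*)$ that does not depend on the initial state;

ii) $\hat e^*(\omega)=0$ for all $\omega\in\Omega$;

iii) $\mathcal M\{\|e^*\|^2\}\le J_R^*(\vartheta)+\varepsilon$.

Items i) and ii) are the requirements of [1]. Any regulator that meets them generates a bounded selective trajectory, and therefore satisfies
$$\mathcal M\{\|e^*\|^2\}\ge J^*(\vartheta). \tag{3}$$
The bound in iii) tends to this lower bound as $R\to\infty$ and $\varepsilon\to0$.

## III. Data-Driven Regulator Design and Analysis

This section describes the regulator, derives its ingredients from the data, and determines when it solves Problem 1.

### A. Regulator Structure and Closed-loop System

Split $\Omega$ into disjoint sets $\Omega_0$ and $\Omega_1$, either of which may be empty. Write $W_0=W_{\Omega_0}$ and $W=W_{\Omega_1}$, and let $d$ be the number of rows of $W$. The inner loop cancels the frequencies in $\Omega_0$. The outer loop cancels those in $\Omega_1$ and reduces the energy.

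With $\xi=\mathrm{col}(x,z)$ and $\mathcal F(\xi)=\mathrm{col}(x,z,Q(x))$, the inner loop is
$$u=\mathcal K\mathcal F(\xi)+w,\qquad \dot z=\Phi z+\Gamma e. \tag{4}$$
Here $\Phi=I_p\otimes\phi$ and $\Gamma=I_p\otimes\phi_0$. The single-input pair $(\phi,\phi_0)$ is controllable, and the eigenvalues of $\phi$ are $\pm\mathrm i\omega$, $\omega\in\Omega_0$, all simple. If $\Omega_0=\emptyset$, there is no state $z$. The controller of [1] is the case $\Omega_0=\Omega$, $w=0$.

The closed loop is
$$\dot\xi=f(\xi)+B_\xi w+v_\xi,\qquad f(\xi)=(A_\xi+B_\xi\mathcal K)\mathcal F(\xi), \tag{5}$$
where
$$A_\xi=\begin{bmatrix}\bar A&0&\hat A\\ \Gamma\bar C&\Phi&\Gamma\hat C\end{bmatrix},\qquad B_\xi=\begin{bmatrix}B\\0\end{bmatrix},\qquad v_\xi=\begin{bmatrix}v_x\\ \Gamma v_e\end{bmatrix}.$$

For $\omega\in\Omega_0$, controllability gives a complex matrix $V_\omega$ with $V_\omega\Phi=\mathrm i\omega V_\omega$ and $V_\omega\Gamma=I_p$. If $\dot z=\Phi z+\Gamma y$, the derivative of $\mathrm e^{-\mathrm i\omega t}V_\omega z$ is $\mathrm e^{-\mathrm i\omega t}y$. Thus, as in [1], for almost periodic $y$,
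$$\dot z=\Phi z+\Gamma y\ \text{ with $z$ bounded}\quad\Longrightarrow\quad\mathcal M\{W_0y\}=0. \tag{6}$$

The outer loop uses a *library* of trigonometric polynomials $w_1,\dots,w_\ell$ and a state $\lambda_k\in\mathbb R^d$. Its other parameters are $\delta,\bar J,\eta>0$, numbers $\varrho,h\ge1$, and an integer $N\ge1$. It works in cycles of fixed length $\tau=\ell h+N(\ell+\varrho)h$. On $[k\tau,(k+1)\tau)$ it performs four steps.

**S1) Probing.** For $j=1,\dots,\ell$, apply $w(t)=w_j(t)$ for a time $h$. Record the averages $\tilde c_j$ of $We$ and $\tilde J_j$ of $\min\{\|e\|^2,\bar J\}$ over that interval.

**S2) Allocation.** Let $\pi$ solve the strictly convex program
$$\min_{\pi\in\Delta_\ell}\ \sum_j\pi_j(\tilde J_j+\eta\log\pi_j)\qquad\text{subject to}\qquad\lambda_k+\sum_j\pi_j\tilde c_j=0. \tag{7}$$
If (7) is infeasible, take $\pi_j=1/\ell$.

**S3) Time sharing.** Perform $N$ rounds. In each round apply $w_1,\dots,w_\ell$ in this order, using $w(t)=w_j(t)$ for a time $(1+\varrho\pi_j)h$.

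**S4) Update.** Set
$$\lambda_{k+1}=\mathrm{sat}_\delta(\lambda_k+I_k),\qquad I_k=\frac1{N\varrho h}\int_{k\tau}^{(k+1)\tau}We\,dt. \tag{8}$$

The outer loop has finitely many states and uses only $e$ and a clock.

The library is taken from a fixed list. Choose $\nu_0>0$ outside the rational span of $\Sigma$. Let $\mathcal W$ be the countable set of $\mathbb R^m$-valued trigonometric polynomials with rational coefficients and frequencies in the rational span of $\Sigma\cup\{\nu_0\}$. Fix any enumeration of $\mathcal W$. In Theorem 1, the library consists of its first $\ell$ elements.

### B. Data-Driven Regulator Design

The gain $\mathcal K$ is computed as in [1]. Let the columns of $U_-$, $\Xi_-$ and $\Xi_+$ be offline samples of $u$, of $\mathcal F(\xi)$ and of an estimate of $\dot\xi$. Let $M_-$ contain the samples of $M_\Lambda$, where $\Lambda$ is the frequency set of $S$. Then
$$\Xi_+=A_\xi\Xi_-+B_\xi U_-+E_0M_-+D_-, \tag{9}$$
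where $E_0$ is unknown and $D_-$ collects the errors.

**Assumption 3.** The errors satisfy $D_-D_-^\top\preceq\Theta\Theta^\top$ for a known $\Theta$.

A triple $(A,B,C)$, or a model containing it, is *consistent* if (9) holds for some $E_0$ and some such $D_-$. In particular, the true plant is consistent.

Put $\mathcal R_Q=\mathrm{col}(R_Q,0)$. The SDP of [1], which builds on [2], [3], seeks $P\succ0$, matrices $Y,\hat G$ and scalars $\alpha,\mu>0$ such that
$$\Xi_-[Y\ \ \hat G]=\begin{bmatrix}P&0\\0&I\end{bmatrix},\qquad M_-[Y\ \ \hat G]=0,\qquad
\begin{bmatrix}\Upsilon&\Xi_+\hat G&P\mathcal R_Q&Y^\top\\ \star&-I&0&\hat G^\top\\ \star&\star&-I&0\\ \star&\star&\star&-\mu I\end{bmatrix}\preceq0. \tag{10}$$
Here $\Upsilon=\Xi_+Y+(\Xi_+Y)^\top+\alpha I+\mu\Theta\Theta^\top$. The gain is
$$\mathcal K=U_-[YP^{-1}\ \ \hat G]. \tag{11}$$

For the rest of this section, Assumptions 1–3 hold, (10) is feasible, and $\mathcal K$ is given by (11). The next lemma combines the contraction result of [1] with standard properties of convergent systems [18]. We include the short proof.

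**Lemma 2.** *Let $\beta=\alpha/(2\|P\|)$. For every consistent model the following hold.*

*i) For all $\xi$ and $\zeta$, $\ \zeta^\top P^{-1}f'(\xi)\zeta\le-\beta\|\zeta\|_P^2$. The same is true with $\partial Q/\partial x$ replaced by zero, so the linear part of $f$ is Hurwitz.*

*ii) Solutions of $\dot\xi_i=f(\xi_i)+g_i(t)$, $i=1,2$, satisfy*
$$\|\xi_1(t)-\xi_2(t)\|_P\le\mathrm e^{-\beta t}\|\xi_1(0)-\xi_2(0)\|_P+\int_0^t\mathrm e^{-\beta(t-t')}\|g_1(t')-g_2(t')\|_P\,dt'. \tag{12}$$
*For forcing $g$, every ellipsoid $\{\|\xi\|_P\le r_0\}$ with $\beta r_0>\sup_t\|f(0)+g(t)\|_P$ is forward invariant and is reached in finite time.*

*iii) For quasi-periodic forcing $G(\varphi+\nu t)$, there is a unique solution bounded on $\mathbb R$. It has the form $X(\varphi+\nu t)$ with $X$ continuous. If $G$ depends continuously on the model, so does $X$.*

*Proof.* Take vectors $a,b$ and put $g=Ya+\hat Gb$. Evaluating the matrix inequality in (10) at $\mathrm{col}(a,b,\mathcal R_Q^\top Pa,g/\mu)$ gives
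$$2a^\top\Xi_+g+\mu\|\Theta^\top a\|^2+\mu^{-1}\|g\|^2\le-\alpha\|a\|^2+\|b\|^2-\|\mathcal R_Q^\top Pa\|^2.$$
The left side is at least $2a^\top(\Xi_+-D_-)g$. By (9)–(11),
$$(\Xi_+-D_-)g=(A_\xi+B_\xi\mathcal K)\,\mathrm{col}(Pa,b).$$
Take $a=P^{-1}\zeta$, and either $b=\frac{\partial Q}{\partial\xi}\zeta$ or $b=0$. In both cases $\|b\|\le\|\mathcal R_Q^\top\zeta\|$. Since $\|a\|^2\ge\|\zeta\|_P^2/\|P\|$, this proves i).

Integrating i) along segments and applying the comparison lemma gives (12). The statement on ellipsoids follows by taking $\xi_2=0$ and $g_2=-f(0)$.

For iii), start at $\xi=0$ at time $-T$ and evaluate the solution at time $0$. The result is continuous in $\varphi$ and in the model. By ii), it converges as $T\to\infty$, uniformly on compact sets. The limit is $X(\varphi)$, and uniqueness follows from (12). ∎

**Remark 1.** Feasibility of (10) is weakest for $\Omega_0=\emptyset$. Given a solution for any $\Omega_0$, keep $\hat G,\alpha,\mu$, the first $n$ columns of $Y$ and the leading $n\times n$ block of $P$. Delete the $z$-rows of the data and of $\Theta$. The new matrix inequality is a principal submatrix of the old one, and the equalities persist.

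Moreover, (10) forces
$$\operatorname{rank}\begin{bmatrix}\bar A-\mathrm i\omega I&B\\ \bar C&0\end{bmatrix}=n+p \tag{13}$$
for every $\omega\in\Omega_0$. Indeed, a nonzero left null vector $[a^*\ \ b^*]$ would give the left eigenvector $[a^*\ \ b^*V_\omega]$ of the linear part of $f$, with eigenvalue $\mathrm i\omega$. In particular, the hypothesis of [1] requires $m\ge p$.

For a trigonometric polynomial $w$, let $e_w$ be the error along the steady state of (5) given by Lemma 2. Define
$$c(\vartheta,w)=\mathcal M\{We_w\}\in\mathbb R^d,\qquad J(\vartheta,w)=\mathcal M\{\|e_w\|^2\}.$$
Both are continuous in $\vartheta$ on the consistent models, and $\mathcal M\{W_0e_w\}=0$ by (6). The next lemma shows that these steady states approximate the averages of any bounded trajectory that cancels $\Omega_0$. Its proof uses a Rokhlin-tower type of construction (cf. [17]).

**Lemma 3.** *Let $\mathcal P$ be a compact set of consistent models, and let $R,\epsilon>0$. There is $\gamma>0$ with the following property. Suppose that $\vartheta\in\mathcal P$ has an $R$-bounded trajectory of energy $J^\circ$, along which the time averages of $W_0e$ and $We$ converge to $0$ and $c^\circ$. Then some $w\in\mathcal W$ satisfies*
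$$\|c(\vartheta',w)-c^\circ\|+|J(\vartheta',w)-J^\circ|\le\epsilon$$
*for all $\vartheta'\in\mathcal P$ with $\|\vartheta'-\vartheta\|\le\gamma$.*

*Proof.* Let $\gamma\in(0,1)$. Below, $L$ denotes constants that may depend on $\mathcal P$ and $R$, but not on $\gamma$, $\vartheta$ or the trajectory. Let $\nu\in\mathbb R^s$ be a basis of the group generated by $\Sigma$. On bounded sets, $\mathcal Y=(W_0e,We,\|e\|^2)$ is a Lipschitz function of $\xi$, the phase $\nu t$ and the model.

Introduce an auxiliary input $r$ by replacing the second equation in (4) with $\dot z=\Phi z+\Gamma(e-r)$. Write $a=(w,r)$. For the given trajectory, $\xi^\circ=\mathrm{col}(x,0)$ solves this system with input
$$a^\circ=\big(u-\mathcal K\mathcal F(\xi^\circ),\,e\big),\qquad\|a^\circ(t)\|\le L.$$

*Step 1: a quasi-periodic input that repeats a long piece of $a^\circ$.* Divide $\mathbb T^s$ into finitely many cubes $\mathcal C_i$ of diameter at most $\gamma$. By Lemma 1, there are times $t_i\ge0$ such that $\mathcal C_i+\nu t_i$ lies within $2\gamma$ of $0$. Let $\bar t=\max_it_i$. Choose continuous functions $\chi_i:\mathbb T^s\to[0,1]$, supported in the interior of $\mathcal C_i$ and equal to $1$ on smaller cubes $\mathcal C_i'$ of total normalized measure at least $1-\gamma$.

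Next choose, in this order:

- $T\ge(1+\bar t)/\gamma$ such that the average of $\mathcal Y$ over $[0,T]$ along the given trajectory is within $\gamma$ of $(0,c^\circ,J^\circ)$;
- $T'\in[T+\bar t,\,T+\bar t+1]$ with $2\pi/T'\in\nu_0\mathbb Q$;
- a continuous function $\tilde a$ on $\mathbb R$, supported in $[0,T]$ and bounded by $L$, with $\int_0^T\|\tilde a-a^\circ\|\,dt\le1$.

Define
$$a(kT'+t)=\sum_i\chi_i(k\nu T')\,\tilde a(t-t_i),\qquad k\in\mathbb Z,\quad 0\le t\le T'.$$
By (1), $a$ is quasi-periodic. Both $a$ and the corresponding steady state $\xi_a$ are bounded by $L$.

Suppose that $k\nu T'\in\mathcal C_i'$, and put $t_*=kT'+t_i$. Then $a(t_*+t)=\tilde a(t)$ on $[0,T]$. Also $\nu t_*$ is within $2\gamma$ of $0$, so $\|v_\xi(t_*+t)-v_\xi(t)\|\le L\gamma$. Integrating (12) gives
$$\int_0^T\|\xi_a(t_*+t)-\xi^\circ(t)\|\,dt\le L(1+\gamma T)\le 2L\gamma T.$$
Hence the average of $\mathcal Y$ over the window $[t_*,t_*+T]$ is within $L\gamma$ of $(0,c^\circ,J^\circ)$.

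The vector $(\nu,2\pi/T')$ is rationally independent, so such indices $k$ have density at least $1-\gamma$. Since $T'\le(1+\gamma)T$, the windows fill a fraction at least $1-2\gamma$ of the time axis. As $\mathcal Y$ is bounded elsewhere, the steady state satisfies
$$\|\mathcal M\{\mathcal Y\}-(0,c^\circ,J^\circ)\|\le L\gamma. \tag{14}$$

*Step 2: three small perturbations.* By (12), each of the following changes moves the steady state by at most $L\gamma$, and so preserves (14) with a larger $L$.

First, replace $a$ by a trigonometric polynomial within $\gamma$ of it, with frequencies generated by $(\nu,2\pi/T')$. Second, delete from $r$ the terms with frequencies in $\Omega_0$. These terms have size at most $L\gamma$, because (6) gives $\mathcal M\{W_0r\}=\mathcal M\{W_0e\}$. Third, replace $\vartheta$ by any $\vartheta'\in\mathcal P$ within $\gamma$ of it.

*Step 3: removal of $r$.* Now $r$ has no frequency in $\Omega_0$. Thus $\dot\zeta=\Phi\zeta+\Gamma r$ has a trigonometric polynomial solution with the frequencies of $r$. Let $\mathcal K_z$ be the block of $\mathcal K$ acting on $z$. In the coordinate $z+\zeta$, the system becomes (4) with input $w-\mathcal K_z\zeta$ and no auxiliary input. The signals $x$ and $e$ are unchanged, for every model.

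Choose $\gamma$ so that the error in the statement is at most $\epsilon/2$. Finally, round the coefficients of $w-\mathcal K_z\zeta$ to rationals. By (12), a sufficiently fine rounding adds at most $\epsilon/2$, uniformly on $\mathcal P$. ∎

### C. Stability and Regulation Analysis

We now analyze the outer loop for an arbitrary library. Write $c_j=c(\vartheta,w_j)$ and $J_j=J(\vartheta,w_j)$, and let
$$V(\vartheta)=\min\Big\{\sum_j\pi_jJ_j:\ \pi\in\Delta_\ell,\ \sum_j\pi_jc_j=0\Big\}.$$

**Lemma 4.** *Let $\mathcal P$ be a compact set of consistent models. Suppose that the library and $\delta>0$ satisfy*
$$\max_{j\le\ell}\ y^\top c_j\ge3\delta\|y\|\qquad\text{for all }y\in\mathbb R^d,\ \vartheta\in\mathcal P. \tag{15}$$
*For every $\varepsilon>0$ there are $\bar J,\eta,\varrho,h,N$ such that, for all $\vartheta\in\mathcal P$, items i) and ii) of Problem 1 hold and*
$$\mathcal M\{\|e^*\|^2\}\le V(\vartheta)+\varepsilon.$$
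*If $\Omega_0=\Omega$, items i) and ii) remain true when $v_x,v_e$ are replaced by arbitrary trigonometric polynomials with frequencies in $\Sigma$.*

*Proof.* Write $v_x,v_e,W$ and the library signals as functions of one phase in $\mathbb T^s$, with rationally independent frequency vector $\nu$. By Lemma 2, one ellipsoid $\mathcal B$ is invariant and is reached in finite time for all models in $\mathcal P$, all phases and all switching patterns. It contains the values of the steady-state map $X_j$ associated with each $w_j$. Let $\bar J$ bound $\|e\|^2$ on $\mathcal B\times\mathbb T^s\times\mathcal P$.

After finitely many cycles, every cycle starts in
$$\mathcal Z=\mathcal B\times\{\lambda:\|\lambda\|\le\delta\}.$$
We study one cycle that starts at $(\xi,\lambda)\in\mathcal Z$ with an arbitrary phase $\varphi$. Time is measured from the start of the cycle. Denote the final state by $(\xi^+,\lambda^+)=\mathcal T(\varphi,\xi,\lambda)$ and the normalized integral in (8) by $I$.

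Choose $\kappa\in(0,\delta)$, $\eta>0$ and $\varrho\ge1$ such that
$$3\kappa+\frac{2\kappa\bar J}\delta+\eta\log\ell\le\varepsilon,\qquad\frac2\varrho\sum_j\|(c_j,J_j)\|\le\frac\kappa2\quad\text{on }\mathcal P. \tag{16}$$
Below, $L$ denotes constants independent of $h$, $N$, $\varphi$, the model, the weights and the initial point. The symbol $o(1)$ denotes quantities that tend to zero as $h\to\infty$, uniformly in the other variables just listed.

*Step 1: averages.* Consider an interval of length at least $h$ on which $w=w_j$. By (12) and Lemma 1, the average of $(We,\|e\|^2)$ over it is $(c_j,J_j)+o(1)$. In particular,
$$(\tilde c_j,\tilde J_j)=(c_j,J_j)+o(1). \tag{17}$$
During a cycle, $w_j$ is active for a total time $(N+1)h+N\varrho h\pi_j$. With (16), this gives
$$\Big\|\frac1{N\varrho h}\int_0^\tau(We,\|e\|^2)\,dt-\sum_j\pi_j(c_j,J_j)\Big\|\le\frac\kappa2+o(1). \tag{18}$$

*Step 2: the allocation.* Let $\mathcal N$ be the set of all $(\tilde c,\tilde J,\lambda)$ such that $\|\lambda\|\le\delta$, $\tilde J\in[0,\bar J]^\ell$, and $\max_j\|\tilde c_j-c_j\|\le\delta$ for some model in $\mathcal P$. This set is compact. By (17), it contains the data of (7) when $h$ is large. On $\mathcal N$, (15) gives
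$$\max_j\ y^\top(\tilde c_j+\lambda)\ge\delta\|y\|\qquad\text{for all }y. \tag{19}$$
Equivalently, the convex hull of the points $\tilde c_j+\lambda$ contains the ball of radius $\delta$.

Consider
$$\psi(y)=\log\sum_j\exp\frac{y^\top(\tilde c_j+\lambda)-\tilde J_j}{\eta}.$$
By (19), $\psi$ is coercive. Its Hessian is $\eta^{-2}$ times the covariance of the points $\tilde c_j+\lambda$ under positive weights. It is positive definite, since $y^\top(\tilde c_j+\lambda)$ takes both signs as $j$ varies, for every $y\ne0$.

At the minimizer of $\psi$, the normalized exponentials satisfy the constraint and the Lagrange conditions of (7). They therefore equal $\pi$. By the implicit function theorem, $\pi$ is a smooth function of the data near $\mathcal N$. Hence it is Lipschitz on $\mathcal N$, with a constant independent of $h$ and $N$.

The constraint in (7) gives
$$\lambda+I=\Big(I-\sum_j\pi_jc_j\Big)+\sum_j\pi_j(c_j-\tilde c_j). \tag{20}$$
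By (17) and (18), this has norm at most $\kappa$ for large $h$. The saturation is then inactive, and throughout $\mathcal Z$,
$$\lambda^+=\lambda+I,\qquad\|\lambda^+\|\le\kappa. \tag{21}$$

*Step 3: sensitivity to the weights.* Regard $I$ and $\xi^+$ as functions of $\xi$ and of the partial sums $\sigma_j=\pi_1+\dots+\pi_j$, $j<\ell$, treated as free variables. In round $i\in\{0,\dots,N-1\}$, the switch from $w_j$ to $w_{j+1}$ occurs at
$$t_{ij}=(\ell+j+\varrho\sigma_j)h+i(\ell+\varrho)h.$$
All other switching times are fixed.

Let $\Psi$ be the transition matrix of the variational equation of (5). By Lemma 2 i), $\|\Psi(t,t')\|\le L\mathrm e^{-\beta(t-t')}$ for $t\ge t'$. Put $b_j=B_\xi(w_j-w_{j+1})$, viewed as a function of the phase. For $t>t_{ij}$, the derivative of $\xi(t)$ with respect to $t_{ij}$ is $\Psi(t,t_{ij})\,b_j(\varphi+\nu t_{ij})$. This is the usual switching-time formula (cf. [19]). Consequently,
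$$\frac{\partial I}{\partial\sigma_j}=\frac1N\sum_{i=0}^{N-1}\Big(\int_{t_{ij}}^\tau W\frac{\partial e}{\partial\xi}\Psi(t,t_{ij})\,dt\Big)\,b_j(\varphi+\nu t_{ij}). \tag{22}$$
The switches are at least $h$ apart and at least $h$ from the end of the cycle. Therefore
$$\Big\|\frac{\partial\xi^+}{\partial\sigma_j}\Big\|\le L\varrho h\sum_{i\ge1}\mathrm e^{-\beta ih}=o(1). \tag{23}$$

To evaluate (22), define
$$G_j(\xi,\varphi)=\Big(\int_0^\infty W\frac{\partial e}{\partial\xi}\Psi(t,0)\,dt\Big)\,b_j(\varphi),\qquad g_j(\varphi)=G_j(X_j(\varphi),\varphi).$$
The integral is taken along the solution that starts at $(\xi,\varphi)$ and uses $w_{j+1}$ for all time. The integrand is continuous in the initial data and the model, and it decays exponentially. Thus $G_j$ is uniformly continuous on $\mathcal B\times\mathbb T^s\times\mathcal P$.

Before $t_{ij}$, the input $w_j$ acts for a time at least $h$, so $\xi(t_{ij})=X_j(\varphi+\nu t_{ij})+o(1)$. After $t_{ij}$, the input $w_{j+1}$ acts for a time at least $h$, and later times contribute $O(\mathrm e^{-\beta h})$ to the integral. Hence the $i$th summand in (22) equals $g_j(\varphi+\nu t_{ij})+o(1)$.

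We claim that
$$\text{the average of }g_j\text{ over }\mathbb T^s\text{ equals }c_j-c_{j+1}. \tag{24}$$
To prove this, start at $X_j(0)$ with phase $0$, and switch once from $w_j$ to $w_{j+1}$, at a time $t'\in[0,T]$. Let $\mathcal I(t')=\int_0^TWe\,dt$. The switching-time formula gives
$$\frac{d\mathcal I}{dt'}=g_j(\nu t')+O\big(\mathrm e^{-\beta(T-t')}\big).$$
Integrating over $[0,T]$ yields
$$\frac1T\int_0^Tg_j(\nu t')\,dt'=\frac{\mathcal I(T)-\mathcal I(0)}T+O(1/T).$$
As $T\to\infty$, we have $\mathcal I(T)/T\to c_j$ and $\mathcal I(0)/T\to c_{j+1}$. Lemma 1 now gives (24).

Call $h$ *admissible* if $\big(\nu,\,2\pi/((\ell+\varrho)h)\big)$ is rationally independent. This excludes only countably many values. For admissible $h$, the discrete part of Lemma 1 and (24) give
$$\Big\|\frac{\partial I}{\partial\sigma_j}-(c_j-c_{j+1})\Big\|\le o(1)+\epsilon_N(h), \tag{25}$$
where $\epsilon_N(h)\to0$ as $N\to\infty$ and $\epsilon_N(h)$ depends on none of the other variables. Since
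$$\sum_j\pi_jc_j=c_\ell+\sum_{j<\ell}\sigma_j(c_j-c_{j+1}),$$
the first bracket in (20) is Lipschitz in $\pi\in\Delta_\ell$ with constant $o(1)+L\epsilon_N(h)$.

*Step 4: contraction of the cycle map.* Take two points of $\mathcal Z$ at distance $\Delta$, with the same phase. By (12), their records differ by at most $L\Delta/h$. By Step 2, their weights differ by at most $L\Delta$.

For fixed weights, (12) shows that $I$ and $\xi^+$ are Lipschitz in $\xi$, with constants $L/h$ and $L\mathrm e^{-\beta h}$. By (17) and the two bounds just obtained, the last sum in (20) changes by at most $o(1)\Delta$. Together with (21), (23) and (25), this shows that $\mathcal T(\varphi,\cdot)$ has Lipschitz constant $o(1)+L\epsilon_N(h)$.

Fix an admissible $h$ so large that this $o(1)$ term is at most $1/4$, that Step 2 applies, and that the errors in (17) and (18) are at most $\kappa$. Then fix $N$ with $L\epsilon_N(h)\le1/4$. The map $\mathcal T:\mathbb T^s\times\mathcal Z\to\mathcal Z$ is now continuous, and it is $\frac12$-Lipschitz in its second argument.

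*Step 5: the steady state.* We use the standard invariant-graph argument (cf. [20]). The operator that sends $Z\in C(\mathbb T^s,\mathcal Z)$ to
$$\varphi\mapsto\mathcal T\big(\varphi-\nu\tau,\,Z(\varphi-\nu\tau)\big)$$
is a contraction. Its fixed point $Z^*$ defines a closed-loop solution on $\mathbb R$ through $(\xi^*(k\tau),\lambda_k^*)=Z^*(k\nu\tau)$. The function $\xi^*$ has the form (1), so $\xi^*$ and $e^*$ are almost periodic.

Once another solution is in $\mathcal Z$, its distance from this one is at least halved in each cycle. Within a cycle, the state is uniformly Lipschitz in $(\xi,\lambda)$. This proves item i).

By (21), for all $k\ge1$,
$$\int_0^{k\tau}We^*\,dt=N\varrho h\,(\lambda_k^*-\lambda_0^*).$$
The right side is bounded, so $\mathcal M\{We^*\}=0$. By (6), also $\mathcal M\{W_0e^*\}=0$. This proves item ii).

*Step 6: the energy.* In the steady state, $\|\lambda\|\le\kappa$ in every cycle. Let $\pi^\circ$ attain $V(\vartheta)$, and put $q=\sum_j\pi_j^\circ(\tilde c_j+\lambda)$. Then $\|q\|\le2\kappa$. By (19), some $\pi^1\in\Delta_\ell$ satisfies
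$$\sum_j\pi_j^1(\tilde c_j+\lambda)=-\frac{\delta}{2\kappa}\,q.$$
Thus $(\delta\pi^\circ+2\kappa\pi^1)/(\delta+2\kappa)$ is feasible in (7). The entropy term in (7) lies in $[-\eta\log\ell,0]$, so
$$\sum_j\pi_jJ_j\le\kappa+\sum_j\pi_j\tilde J_j\le V(\vartheta)+2\kappa+\frac{2\kappa\bar J}\delta+\eta\log\ell.$$
Since $\tau\ge N\varrho h$, (16) and (18) show that the average of $\|e^*\|^2$ over every cycle is at most $V(\vartheta)+\varepsilon$.

Finally, suppose that $\Omega_0=\Omega$. Then $\lambda$ is absent, and the records always lie in $\mathcal N=[0,\bar J]^\ell$. The function $\min\{\|e\|^2,\bar J\}$ is globally Lipschitz in $\xi$, uniformly in $v_e$. Hence (23) and the Step 4 estimates for the records, the weights and $\xi^+$ hold on the whole state space, with constants independent of $v_x$ and $v_e$. Choose $h$ using these constants. Step 5 then applies with $\mathcal Z$ equal to the whole state space, for any $v_x,v_e$. ∎

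We can now state the main result. A set $\mathcal O$ of models is called *open in $v_e$* if each of its elements stays in $\mathcal O$ under all sufficiently small changes of $v_e$.

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that (10) is feasible for some $\Omega_0\subseteq\Omega$, possibly empty, and let $\mathcal K$ be given by (11). Let $\mathcal O$ be a set of consistent models that is open in $v_e$. The following statements are equivalent.*

*a) Every model in $\mathcal O$ has a bounded selective trajectory.*

*b) For every $\vartheta\in\mathcal O$ and every unit vector $y\in\mathbb R^d$, some trigonometric polynomial $w$ satisfies $y^\top c(\vartheta,w)>0$.*

*c) For every compact $\mathcal P\subseteq\mathcal O$ and all $R,\varepsilon>0$, the parameters of the regulator (4), S1)–S4) can be chosen so that it solves Problem 1. In particular, for every $\vartheta\in\mathcal P$, all closed-loop solutions converge exponentially to one almost periodic steady state, and*
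$$\hat e^*(\omega)=0\quad(\omega\in\Omega),\qquad J^*(\vartheta)\le\mathcal M\{\|e^*\|^2\}\le J_R^*(\vartheta)+\varepsilon. \tag{26}$$

*If $\Omega_0=\Omega$, as in [1], these statements hold for the set $\mathcal O$ of all consistent models. In that case the regulator in c) also retains items i) and ii) of Problem 1 for exosignals of arbitrary amplitude.*

*Proof.* *a) ⇒ b).* Fix $\vartheta$ and $y$. Choose a trigonometric polynomial $v_y$ with frequencies in $\Omega_1$ and $\mathcal M\{Wv_y\}=y$. Then $\mathcal M\{W_0v_y\}=0$. For small $\epsilon>0$, the model obtained by replacing $v_e$ with $v_e-2\epsilon v_y$ lies in $\mathcal O$. It therefore has a bounded selective trajectory $(x,u)$.

The state equation in (2) does not involve $v_e$, so $(x,u)$ is also a trajectory of $\vartheta$. For $\vartheta$, the averages of $W_0e$ and $We$ along it converge to $0$ and $2\epsilon y$. Lemma 3 with $\mathcal P=\{\vartheta\}$ gives $w$ with $y^\top c(\vartheta,w)\ge\epsilon$.

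*b) ⇒ c).* Applying Lemma 3 to the steady state generated by the input in b), we may take that input in $\mathcal W$. The inequality in b) is an open condition on $(\vartheta,y)$, and the product of $\mathcal P$ with the unit sphere is compact. Hence there are $\ell_0\ge1$ and $\delta>0$ such that (15) holds for all $\ell\ge\ell_0$. Let $J_0$ bound $J_1,\dots,J_{\ell_0}$ on $\mathcal P$.

Choose $\epsilon>0$ with $2\epsilon+\epsilon J_0/\delta\le\varepsilon/2$, and take $\gamma$ from Lemma 3. Cover $\mathcal P$ by finitely many subsets $\mathcal P_i$ of diameter at most $\gamma$. Whenever $\inf_{\mathcal P_i}J_R^*$ is finite, choose a model in $\mathcal P_i$ and an $R$-bounded selective trajectory of it with energy at most $\inf_{\mathcal P_i}J_R^*+\epsilon$. Apply Lemma 3 to each of these trajectories. Take $\ell\ge\ell_0$ so large that the library contains the resulting inputs.

For every $\vartheta\in\mathcal P$ with $J_R^*(\vartheta)<\infty$, some $j\le\ell$ now satisfies
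$$\|c_j\|\le\epsilon,\qquad J_j\le J_R^*(\vartheta)+2\epsilon.$$
By (15), the vector $-\delta c_j/\epsilon$ is a convex combination of $c_1,\dots,c_{\ell_0}$. Give this combination the weight $\epsilon/(\delta+\epsilon)$, and give $c_j$ the weight $\delta/(\delta+\epsilon)$. The sum is zero, and therefore
$$V(\vartheta)\le J_R^*(\vartheta)+2\epsilon+\epsilon J_0/\delta\le J_R^*(\vartheta)+\varepsilon/2.$$
This inequality is trivial if $J_R^*(\vartheta)=\infty$. Lemma 4 with tolerance $\varepsilon/2$, together with (3), gives c).

*c) ⇒ a).* Take $\mathcal P=\{\vartheta\}$. The closed-loop steady state is a bounded selective trajectory.

If $\Omega_0=\Omega$, then $d=0$ and b) holds vacuously. The claim on arbitrary amplitudes is the last statement of Lemma 4. ∎

The argument for c) ⇒ a) applies to any regulator that meets items i) and ii) on a model. Condition a) is thus necessary for every regulator structure. For bounded dictionaries, it becomes a rank test.

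**Corollary 1.** *In Theorem 1, let $\Omega_0=\emptyset$ and let $Q$ be bounded. Let $\mathcal S$ be a set of consistent triples, and let $\mathcal O$ consist of all models with $(A,B,C)\in\mathcal S$. Then a)–c) hold if and only if (13) holds for every $\omega\in\Omega$ and every triple in $\mathcal S$.*

*Proof.* Let $A_l=\bar A+B\mathcal K_x$ be the Hurwitz linear part of $f$, where $\mathcal K_x$ is the block of $\mathcal K$ acting on $x$. Condition (13) says that $G_\omega=\bar C(\mathrm i\omega I-A_l)^{-1}B$ is onto. Taking Fourier–Bohr coefficients in (5) and (2) gives
$$\hat e_w(\omega)=G_\omega\hat w(\omega)+\hat v_e(\omega)+q_\omega.$$
Since $Q$ is bounded, $q_\omega$ is bounded independently of $w$ and $v_e$.

If every $G_\omega$ is onto, the terms $G_\omega\hat w(\omega)$ can contribute an arbitrarily large multiple of $y$ to $c(\vartheta,w)$. This gives b).

Otherwise $b^*G_\omega=0$ for some $\omega\in\Omega$ and some $b\ne0$, which can be taken real if $\omega=0$. Let $\hat v_e(\omega)$ be a large negative multiple of $b$. Then $\operatorname{Re}b^*\hat e_w(\omega)$, a nonzero linear functional of $c(\vartheta,w)$, is negative for every $w$. Hence b) fails. ∎

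**Remark 2.** The result has the following limits.

- The parameters are chosen from $\mathcal P$, $R$ and $\varepsilon$, without knowledge of the true model. Their thresholds come from compactness arguments and are not explicit. For small $\varepsilon$, the library can be large and the convergence slow.
- The bound (26) concerns the mean square of the error. Its peak value need not be small, because probing continues in the steady state.
- As in [1], noise affects only the offline data.
- Assumption 2 is global, as in [2], whereas [1] also allows a bound on an operating set $\mathcal X$ that trajectories are assumed not to leave. If the $x$-projection of $\mathcal B$ lies in $\mathcal X$, the proof of Lemma 4 still applies to models in $\mathcal P$ and initial states in $\mathcal B$. The comparison with $J_R^*$ is proved here only under the global bound.

**Remark 3.** Theorem 1 relates to earlier work as follows.

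i) *Solvability.* The designs in [1], [2], [6] make the plant and a linear internal model jointly contractive. Here only the plant must be made contractive, and with $\Omega_0=\emptyset$ the size of the SDP is independent of $\Omega$. Neither (13), nor $m\ge p$, nor a contraction condition on the steady-state map as in [9] is assumed.

ii) *Residual energy.* The estimates in [1], [2] do not compare the error with what is achievable. The small-error results in [4], [5], [8] need small periodic disturbances, minimum phase, or solvable regulator equations. Under the hypotheses of Theorem 1 and condition a), (26) shows that $J^*(\vartheta)$ is exactly the infimum of the residual energy over all regulators, including when it is positive.

iii) *Method.* Convexification by time sharing is classical in long-run average control [12], [13]. Steering an accumulated constraint violation by mixing actions goes back to Blackwell [14] and is central to virtual-queue methods [15]. Online probing of steady-state performance is the basis of extremum seeking [10], [11], which gives practical convergence to an optimum within a given parametrization. The contribution here is to obtain exact cancellation, a unique almost periodic attractor and near-optimality over all $R$-bounded selective trajectories together. This rests on Lemma 3 and the derivative estimate (25).

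## IV. Examples

The examples are analytical. In each, the data are exact ($\Theta=0$) and $\mathrm{col}(U_-,\Xi_-,M_-)$ has full row rank. Any pair $(P,\mathcal K)$ can then be represented through (11) and the equalities in (10). Write $A_\xi+B_\xi\mathcal K=[A_l\ \ A_q]$, where $A_q$ multiplies $Q$. By the bounded real lemma, with $\mu$ large and $\alpha$ small, (10) is feasible whenever
$$A_l\text{ is Hurwitz}\quad\text{and}\quad\|\mathcal R_Q^\top(sI-A_l)^{-1}A_q\|_\infty<1. \tag{27}$$

### A. Dense Error Spectrum and an Energy Gap

Let $\Omega_0=\Omega=\{0,1,\sqrt2\}$ and $y(t)=\cos t+\cos\sqrt2t$. Consider
$$\dot x_1=-x_1+\dot y+y,\qquad\dot x_2=-x_2+x_3,\qquad\dot x_3=-x_3+u,\qquad e=2x_2-x_3+\cos x_1,$$
with $Q=\cos x_1$ and $R_Q=\mathrm{col}(1,0,0)$. The transfer function from $u$ to $e$ is $G(s)=(1-s)/(1+s)^2$. It has no imaginary zeros, so some gain makes $A_l$ Hurwitz. The transfer function in (27) is zero, because $Q$ does not act on $x_1$. Thus the hypotheses of [1, Theorem 1] hold.

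In the steady state $x_1=y$. Put $q=\cos y$. By the Jacobi–Anger expansion, the spectrum of $q$ is the dense set
$$\Lambda=\{k_1+k_2\sqrt2:\ k_1,k_2\in\mathbb Z,\ k_1+k_2\text{ even}\}.$$
The coefficients have modulus $|b_{k_1}b_{k_2}|$, where $b_k$ is the Bessel function of the first kind of order $k$, evaluated at $1$. Its power series shows that $0<|b_k|\le1/|k|!$.

Take any controller of the form used in [1], with $A_l$ Hurwitz. Let $T_e$ and $T_u$ be the closed-loop transfer functions from $q$ to $e$ and to $u$. Then
$$\hat e^*(\omega)=T_e(\mathrm i\omega)\hat q(\omega)\quad(\omega\in\Lambda),\qquad T_e=1+GT_u.$$
Since $T_u$ is stable and $G(1)=0$, we have $T_e(1)=1$. Hence $T_e$ has only finitely many zeros, and the spectrum of $e^*$ is dense in $\mathbb R$. The number $\underline\lambda>0$ in [1, Theorem 1] exists for no such gain.

The energies of these controllers are also bounded away from zero. Suppose that they tend to zero along a sequence of gains. Write $T_e=a/b$, where $b$ is Hurwitz of degree $8$, $\deg a\le8$, and the joint coefficient vector has unit norm. Pass to a subsequential limit $(a_0,b_0)$. By Parseval's identity, $T_e(\mathrm i\omega)\to0$ for every $\omega\in\Lambda$. Thus $a_0\equiv0$ and $b_0\not\equiv0$. From $T_e(1)=1$ we get $b_0(1)=0$. This contradicts Hurwitz's theorem, since no $b$ vanishes in the open right half-plane.

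On the other hand, $|G(\mathrm i\omega)|^{-1}=\sqrt{1+\omega^2}$, so the series
$$u(t)=-\sum_{\omega\in\Lambda}\frac{\hat q(\omega)}{G(\mathrm i\omega)}\,\mathrm e^{\mathrm i\omega t}$$
converges absolutely. Its steady-state response has $e\equiv0$, so $J_R^*=0$ for large $R$. With the same data and the same gain as in [1], Theorem 1 gives residual energy at most $\varepsilon$, for any prescribed $\varepsilon>0$.

### B. A Non-monotone Output Map

Let $\Omega$ be any nonempty finite set, and consider
$$\dot x=-x+u+v_x,\qquad e=x+2\sin x+v_e,$$
with $Q=\sin x$ and $R_Q=1$. At $x=2\pi/3$ we have $\partial e/\partial x=0$. For $\Omega_0=\Omega$, the Jacobian $f'$ there is block triangular with diagonal block $\Phi$, whatever the gain. It therefore has imaginary eigenvalues, and by Lemma 2 the SDP of [1] is infeasible.

For $\Omega_0=\emptyset$, condition (27) holds with $\mathcal K=0$, and (13) holds at every frequency. By Corollary 1, Problem 1 is solvable for this plant on every compact set of exosignals.

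### C. One Input, Two Outputs, and Sharpness

Let $\Sigma=\Omega=\{0\}$, and consider
$$\dot x=-x+u,\qquad e=\mathrm{col}(\cos x,\,2\sin x)+v_e,\qquad\|v_e\|<1,$$
with $Q=\mathrm{col}(\cos x,\sin x)$ and $R_Q=1$. The error never vanishes, so the regulator equations have no solution. Since $m<p$, the SDP of [1] is infeasible by Remark 1.

For $\Omega_0=\emptyset$, condition (27) holds with $\mathcal K=0$. Constant inputs place $c$ at any point of an ellipse that surrounds the origin. Hence b) holds, and Theorem 1 applies.

Now take $v_e=0$, so that $\|e\|^2=1+3\sin^2x$. Let $x$ rest alternately at $0$ and $\pi$ for times $1,1,2,2,3,3,\dots$, moving at unit speed in between. This trajectory is selective and has energy $1$. Thus $J_R^*=J^*=1$ for $R\ge\pi+1$.

An almost periodic $x^*$ with energy $1$ satisfies $\mathcal M\{\sin^2x^*\}=0$. It is then a constant multiple of $\pi$, and $\hat e^*(0)\ne0$. So no regulator solves Problem 1 with $\varepsilon=0$ for such $R$.

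A clock is also necessary. With a time-invariant regulator the closed loop is autonomous, so every time shift of a solution is a solution. Item i) then forces $e^*$ to equal all its shifts, so $e^*$ is constant. Item ii) gives $e^*=0$, which is impossible.

## V. Conclusion

This paper characterized frequency-selective regulation for plants with a globally Lipschitz $C^1$ dictionary that can be made contractive from noisy data. On model classes that are open in the output disturbance, one bounded selective trajectory per model is necessary and sufficient for regulation on compact subsets. A finite-dimensional time-sharing regulator then gives exponential convergence to a unique almost periodic steady state, exact cancellation of the prescribed frequencies, and residual energy at most $J_R^*+\varepsilon$. When the SDP of [1] is feasible, the solvability condition is automatic.

Open problems include explicit bounds on the library size and the cycle length, simultaneous control of the peak error, and optimality under state constraints when the Jacobian bound is only local.

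## References

[1] Y. Li, W. Liu, G. Wang, and L. Xie, "Data-driven frequency-selective output regulation of nonlinear systems under almost periodic exosignals," arXiv:2606.12955, 2026.

[2] Z. Hu, C. De Persis, J. W. Simpson-Porco, and P. Tesi, "Data-driven harmonic output regulation of a class of nonlinear systems," arXiv:2408.13914, 2024.

[3] Z. Hu, C. De Persis, and P. Tesi, "Enforcing contraction via data," arXiv:2401.07819, 2024.

[4] D. Astolfi, L. Praly, and L. Marconi, "Approximate regulation for nonlinear systems in presence of periodic disturbances," in *Proc. IEEE Conf. Decision and Control*, 2015.

[5] D. Astolfi, L. Praly, and L. Marconi, "Nonlinear robust periodic output regulation of minimum phase systems," arXiv:2109.06504, 2021.

[6] M. Giaccagli, D. Astolfi, V. Andrieu, and L. Marconi, "Incremental stabilization of cascade nonlinear systems and harmonic regulation: A forwarding-based design," *IEEE Trans. Autom. Control*, vol. 69, pp. 4828–4835, 2024.

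[7] M. Bin, D. Astolfi, and L. Marconi, "About robustness of control systems embedding an internal model," arXiv:2010.08794, 2020.

[8] Y. Liu and M. Guo, "Data-driven nonlinear output regulation via data-enforced incremental passivity," arXiv:2506.06079, 2025.

[9] J. W. Simpson-Porco, "Analysis and synthesis of low-gain integral controllers for nonlinear systems," arXiv:2003.01348, 2020.

[10] M. Haring, N. van de Wouw, and D. Nešić, "Extremum-seeking control for nonlinear systems with periodic steady-state outputs," *Automatica*, vol. 49, 2013.

[11] S. Z. Khong, D. Nešić, Y. Tan, and C. Manzie, "Unified frameworks for sampled-data extremum seeking control: Global optimisation and multi-unit systems," *Automatica*, vol. 49, 2013.

[12] V. Gaitsgory and M. Quincampoix, "On sets of occupational measures generated by a deterministic control system on an infinite time horizon," *Nonlinear Analysis*, vol. 88, pp. 27–41, 2013.

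[13] I. Bright, "Planar infinite-horizon optimal control problems with weighted average cost and averaged constraints, applied to Cheeger sets," arXiv:1311.0328, 2013.

[14] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, pp. 1–8, 1956.

[15] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[16] C. Corduneanu, *Almost Periodic Functions*, 2nd ed. Chelsea, 1989.

[17] K. Petersen, *Ergodic Theory*. Cambridge Univ. Press, 1983.

[18] A. Pavlov, N. van de Wouw, and H. Nijmeijer, *Uniform Output Regulation of Nonlinear Systems: A Convergent Dynamics Approach*. Birkhäuser, 2006.

[19] M. Egerstedt, Y. Wardi, and H. Axelsson, "Transition-time optimization for switched-mode dynamical systems," *IEEE Trans. Autom. Control*, vol. 51, pp. 110–115, 2006.

[20] J. Stark, "Invariant graphs for forced systems," *Physica D*, vol. 109, pp. 163–179, 1997.
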